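# Eliciting Truthful Limit Prices in a Combinatorial Options Market

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial options exchange accepts orders on arbitrary portfolios at arbitrary strikes and fills them so that it cannot lose money in any state. The design of Wang et al. (EC 2021) maximizes the gains from trade implied by limit prices, which traders have reason to misstate. The classical remedy, trade reduction, needs several traders who want the same contract, and custom contracts remove that competition.

This paper determines, up to polylogarithmic factors, how much of the gains from trade a riskless exchange must forgo to make truthful limit prices a dominant strategy. We assume that each of $n$ traders has one divisible order, that its contract and size are public, and that its payoff lies in $[-1,1]$. Let $\mathrm{hd}$ be the *hereditary discrepancy* of the payoffs. We give a deterministic, prior-free, individually rational mechanism that loses at most $(1+\mathrm{hd})\log^{O(1)}n$ at every profile of values. If every contract has both a buyer and a seller, every such mechanism loses $\Omega(\mathrm{hd}/\log n)$ at some profile.

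For options on $U$ assets with bounded settlement values, the optimal worst-case loss is $O(\log^3 n)$ for $U=1$ and remains polylogarithmic for $U\le3$. It is $\tilde\Theta(n^{1/2-3/(2U)})$ for each fixed $U\ge4$, and $\tilde\Theta(\sqrt{nU})$ for $\log_2n\le U\le n/2$. The results concern incentives, and we do not claim that the mechanism runs in polynomial time.

## 1 Introduction

A combinatorial option is a call or a put on a linear combination of assets. Wang et al. [22] propose an exchange on which traders choose their own weights and strikes. The exchange selects the fills that maximize net premiums minus its worst-case liability at expiration. It can therefore find trades in a book where no two orders name the same contract.

This objective measures gains from trade only if limit prices are true values. Wang et al. leave the division of the surplus unspecified, and that division determines what traders will report.

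**Example 1 (A butterfly).** An asset settles in $[0,100]$. A buyer values two calls with strike 50 at \$24 in total. One seller will write a call with strike 40 for \$15, and another will write a call with strike 60 for \$5. Filling all three orders leaves no liability and gains \$4. Nothing can be gained if any trader is absent.

If orders execute at their limit prices, the buyer does better by bidding just above \$20. The Vickrey–Clarke–Groves (VCG) mechanism removes this incentive by leaving each trader the whole \$4, so the exchange loses \$8. ∎

Some efficiency must be given up, even in bilateral trade [18]. For a single good, McAfee [15] showed that one trade is enough: cancel the least valuable trade and let its limit prices set everyone else's terms.

Two features of an options exchange obstruct this idea. *First*, with custom contracts, a cancelled order need not compete directly with any order that remains. *Second*, a match can involve many complementary orders, so cancelling one can leave the others unhedged.

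### 1.1 A Truthful Exchange for General Contracts

We first consider any book of $n$ divisible orders with public payoffs in $[-1,1]$ and private values. Its hereditary discrepancy $\mathrm{hd}$ measures how evenly any subset of the orders can be split into two groups with nearly the same payoff, up to cash, in every state. It is bounded for an ordinary double auction.

We show that a loss of $(1+\mathrm{hd})\log^{O(1)}n$ suffices for a strategyproof, individually rational and riskless exchange. On books where every contract appears on both sides, a loss of $\Omega(\mathrm{hd}/\log n)$ is necessary (Corollary 1). Discrepancy thus takes the place of McAfee's one lost trade.

The mechanism measures how much each contract's price would fluctuate if the exchange held a random test position. It moves each trader's terms against the trader by a small multiple of that fluctuation. The test position is large enough for this margin to exceed any one trader's influence on its own price. Where many traders are nearly indifferent, and a margin would be costly, their presence makes the fluctuation small. The main difficulty is that the margins depend on the reports, yet truthfulness must hold exactly.

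### 1.2 The Cost of Truthfulness for Financial Options

We then consider options on $U$ assets with bounded settlement values and bounded order sizes. Theorem 3 gives the optimal loss on the worst book of $n$ orders. A tilde hides powers of $\log n$.

| Number of assets | Loss |
|---|---|
| $U=1$ (standard options, any strikes) | $O(\log^3n)$ |
| $U=2,3$ | $\log^{O(1)}n$ |
| fixed $U\ge4$ | $\tilde\Theta(n^{1/2-3/(2U)})$ |
| $\log_2n\le U\le n/2$ | $\tilde\Theta(\sqrt{nU})$ |

These are total losses, whereas the gains from trade can be of order $n$. Custom contracts on up to three assets cost only logarithmic factors more than a single good. With four assets, a polynomial loss is unavoidable on some books.

### 1.3 Roadmap

Section 2 reviews related work, and Section 3 gives the model. Section 4 constructs the mechanism (Theorem 1). Section 5 proves the lower bound (Theorem 2), and Section 6 applies both results to options (Theorem 3). Section 7 discusses what remains open. The appendix contains the deferred proofs.

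## 2 Related Work

### 2.1 Combinatorial Market Design

We take the contracts, the no-risk requirement and the objective from Wang et al. [22], who study the computation of optimal matches. Fortnow et al. [10] study riskless matching for Boolean securities. Automated market makers [1, 13] provide liquidity in large outcome spaces by accepting a bounded loss. Our exchange may never lose money.

### 2.2 Strategyproof Exchanges

Trade reduction [15] has been extended to supply chains [2] and to single-valued domains with classes of competing traders [11]. Chu [6] obtains budget balance in bundle markets by padding the market with phantom demand. Our test position is related to this idea. Random halving handles several kinds of goods at the cost of sampling error [20]. Blumrosen and Dobzinski [3] approximate total welfare, including endowments, in combinatorial exchanges.

The closest general result is the potential mechanism of Dobzinski and Ovadia [9]. It is strategyproof and covers any cost function, so it applies to our problem. However, it penalizes a balanced set of $k$ traders by an amount of order $\sqrt k$ even in an ordinary double auction, where it can consequently lose order $\sqrt n$. Our admission step borrows the harmonic penalty used for public goods in [3, 9]. We know of no earlier characterization of the optimal loss for general contracts.

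### 2.3 Discrepancy and Privacy

Our choice of test position follows the use of correlated Gaussian noise in differential privacy, whose error is also governed by hereditary discrepancy [19]. Volume lower bounds appear in that literature as well [12]. Privacy yields approximate truthfulness [16], and the exact truthfulness here requires a different argument.

The geometric equivalences that we use are due to Dadush et al. [7]. The exponent $3/(2U)$ comes from the approximation of zonoids by zonotopes [4, 21].

## 3 Background and Notations

A *book* consists of $n\ge2$ orders, each belonging to a different trader. If order $i$ is completely filled, the exchange pays its owner $f_i(S)\in[-1,1]$ in state $S$. Thus $f_i$ is the contract's payoff for a buy order and its negative for a sell order. The functions $f_i$ are public.

Trader $i$ has a private value $v_i\in\mathbb R$, which is its true bid or minus its true ask. With fill $x_i\in[0,1]$ and payment $\pi_i$, its utility is $v_ix_i-\pi_i$.

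Let $\mathcal P$ be the closed convex hull of the vectors $(f_1(S),\dots,f_n(S))$. The worst-case liability of a position $q\in\mathbb R^n$, and the gains from trade, are

$$L(q)=\max_{p\in\mathcal P}q\cdot p,\qquad W_v(x)=v\cdot x-L(x),\qquad \mathrm{OPT}(v)=\max_{x\in[0,1]^n}W_v(x).$$

The last expression is the matching program of [22], written for an arbitrary state space. The gains include any cash surplus that the exchange keeps.

**Definition 1 (Admissible mechanisms).** A measurable map $v\mapsto(x,\pi)$ is *admissible* if it has three properties:

- It is *strategyproof*: reporting $v_i$ is a dominant strategy.
- It is *individually rational*: truthful traders have nonnegative utility.
- It is *riskless*: $\sum_i\pi_i\ge L(x)$ at every $v$.

Its *loss* is $\sup_v\,[\mathrm{OPT}(v)-W_v(x(v))]$.

Randomization does not help. If the three properties hold in expectation, then averaging the fills and payments gives an admissible mechanism with no greater loss, because $L$ is convex.

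We use the standard fact [17] that a fill nondecreasing in $v_i$, and zero for very negative $v_i$, is strategyproof and individually rational under the payment

$$\pi_i=v_ix_i(v)-\int_{-\infty}^{v_i}x_i(t,v_{-i})\,dt.\tag{1}$$

Write $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian vector in $\mathbb R^n$. The seminorm $\|q\|=L(q)+L(-q)$ is the range of the payoff of position $q$. Let $\mathcal P_I$ be the projection of $\mathcal P$ onto the coordinates in $I$.

**Definition 2 (Three measures of a book).** With $I$ ranging over nonempty sets of orders, let

$$\mathrm{hd}=\max_I\min_{\chi\in\{\pm1\}^I}\|\chi\|,\qquad V=\max_I\big(|I|!\,\mathrm{vol}_{|I|}(\mathcal P_I)\big)^{1/|I|},$$

$$\lambda=\inf\big\{\mathbb E\|Ag\|:\ A\in\mathbb R^{n\times n}\text{ invertible},\ |A^{-1}e_i|\le1\text{ for all }i\big\}.$$

Our upper bound is naturally stated in terms of $\lambda$, and our lower bound in terms of $V$. Known results connect them.

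**Fact 1 (Dadush, Nikolov, Talwar and Tomczak-Jaegermann [7], building on Banaszczyk).** *For any norm on $\mathbb R^n$, let $\nu=\max_I\mathrm{vol}_{|I|}\{q\in\mathbb R^I:\|q\|\le1\}^{-1/|I|}$. With absolute constants,*

$$\Omega(\nu)\le\mathrm{hd}\le O(\nu\log n),\qquad \Omega(\mathrm{hd})\le\lambda\le\mathrm{hd}\cdot O\big(\log^{O(1)}n\big).$$

For a seminorm, add $\varepsilon|q|_1$ and let $\varepsilon\to0$.

Moreover, $V=\Theta(\nu)$. Indeed, the set in the definition of $\nu$ is the polar of $\mathcal P_I-\mathcal P_I$. A symmetric convex body $Q\subset\mathbb R^m$ satisfies $(\mathrm{vol}\,Q\cdot\mathrm{vol}\,Q^\circ)^{1/m}=\Theta(1/m)$ by the Santaló and Bourgain–Milman inequalities [5]. Finally, the Rogers–Shephard inequality gives $\mathrm{vol}\,\mathcal P_I\le\mathrm{vol}(\mathcal P_I-\mathcal P_I)\le4^{|I|}\,\mathrm{vol}\,\mathcal P_I$.

## 4 A Strategyproof Riskless Exchange

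We first construct a truthful clearing rule with a small deficit, and then remove the deficit.

Assume that $n$ exceeds a large absolute constant. Otherwise, add dummy orders with zero payoff and value $-1$, which the mechanism will never admit. Set

$$\gamma=\frac1{\ln n},\qquad\eta=\frac{\sqrt\gamma}8,\qquad\mu=\gamma^2.$$

Scaling a near-optimal matrix in Definition 2 gives a matrix $A$ such that

$$c_i:=A^{-1}e_i\ \text{ satisfies }\ |c_i|\le\mu,\qquad D:=1+\mathbb EL(Ag)=O\big((1+\lambda)\log^2n\big).$$

### 4.1 Clearing Against a Test Position

**Prices.** Let $\tilde L(q)=\mathbb EL(q+g/n)$. This function is smooth and convex, with

$$L\le\tilde L\le L+1,\qquad\nabla\tilde L\in\mathcal P,\qquad0\preceq\nabla^2\tilde L\preceq n^2I.$$

The last bound holds because Gaussian integration by parts bounds each diagonal entry of the Hessian by $n$.

The exchange computes prices as if it held the position $Ag$ in addition to the fills $x$. Order $j$ notionally absorbs an amount $z_j\cdot g$ of this position. These quantities only enter the calculation and are never traded. Let $Z$ be the matrix with rows $z_j$, and define

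$$q=x+(A-Z)g,\qquad p=\mathbb E\,\nabla\tilde L(q),\qquad B=\mathbb E\big[\nabla\tilde L(q)g^\top\big],\qquad G=\mathbb E\,\nabla^2\tilde L(q).$$

Here $p\in\mathcal P$ is the mean price. Row $b_j$ of $B$ describes the fluctuation of price $j$ and satisfies $|b_j|\le1$. Integration by parts gives

$$B=G(A-Z).\tag{2}$$

The pair $(p,-B)$ is the gradient of the convex function $(x,Z)\mapsto\mathbb E\tilde L(q)$, and this gradient is $n^2$-Lipschitz.

**Responses.** Each order responds to its surplus $u=v_j-p_j$ and its fluctuation $b=b_j$. For $u\in\mathbb R$ and $|b|\le1$, let

$$\sigma=\sqrt{|b|^2+n^{-2}},\qquad h=\sigma^{1+\gamma},\qquad\tau=\max\{-1,\min\{1,\,u/h-\eta\}\},$$

$$x=\frac{1+\tau}2,\qquad w=\frac{(1-\tau^2)(1+\eta\tau)}4,\qquad z=w\,\nabla_bh=\rho b,\quad\text{where }\rho=(1+\gamma)w\sigma^{\gamma-1}.\tag{3}$$

We have $\sigma/e\le h\le2\sigma$, $|\nabla h|\le2$, $0\le w\le1/2$ and $|z|\le1$.

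The fill rises linearly over a window of half-width $h$, whose center is moved against the trader by $\eta h$. Only partly filled orders absorb any of the test position. Because of the shift, the response is not the gradient of an objective. The exponent $1+\gamma$ supplies enough convexity for it to remain a monotone map.

**Lemma 1.** *The response (3) is Lipschitz. Along any Lipschitz curve $(u,b)$, almost everywhere,*

$$\dot x\dot u+\dot z\cdot\dot b\ge\frac\gamma{44}\,\rho\,\big(\dot u^2+|\dot b|^2\big),\qquad|\dot z|\le4|\dot x|+\frac{|\dot b|}\sigma.$$

The proof is a calculation, given in Appendix A.1.

**Definition 3 (Test equilibrium).** Fix values $v$ and a set $J$ of admitted orders. A *test equilibrium* is a pair $(x,Z)$ such that $(x_j,z_j)$ is the response to $(v_j-p_j,b_j)$ for every $j\in J$, and is zero for $j\notin J$. For $j\notin J$ we set $w_j=\rho_j=0$.

**Lemma 2.** *For fixed $J$, the test equilibrium exists, is unique, and is Lipschitz in $v$. The fill $x_i$ is nondecreasing in $v_i$.*

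*Proof.* Existence follows from Brouwer's theorem on the set where $x_j\in[0,1]$ and $|z_j|\le1$ for all $j$.

Take equilibria at two value profiles, and let $\Delta$ denote differences. Integrating Lemma 1 along segments gives

$$\Delta x\cdot(\Delta v-\Delta p)+\langle\Delta Z,\Delta B\rangle\ge0.$$

An $n^2$-Lipschitz gradient of a convex function is cocoercive, so

$$\Delta x\cdot\Delta p-\langle\Delta Z,\Delta B\rangle\ge n^{-2}|\Delta(p,B)|^2.$$

Adding these inequalities yields $\Delta x\cdot\Delta v\ge n^{-2}|\Delta(p,B)|^2$.

If $\Delta v=0$, the prices agree, and hence so do the responses. If only $v_i$ changes, then $\Delta x_i\Delta v_i\ge0$. Finally, the Lipschitz responses bound $|\Delta x|$ by a multiple of $|\Delta v|+|\Delta(p,B)|$. Substituting this bound shows that the prices, and then the responses, are Lipschitz in $v$. ∎

### 4.2 Bounding a Trader's Price Impact

The key step shows that a trader moves its own price by much less than its margin $\eta h_i$. This holds even after all the other margins have adjusted.

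**Lemma 3.** *Fix $J$, an order $i\in J$ and $v_{-i}$. Differentiate the test equilibrium with respect to $v_i$. Almost everywhere,*

$$|\dot p_i|+|\dot h_i|\le O(\gamma)\,h_i\,\dot x_i.$$

*Proof.* Write $P_j=(p_j,b_j)$ and $Y_j=(x_j,z_j)$. Let $M=|\dot Y_i||\dot P_i|$, and abbreviate $\nabla^2\tilde L(q)$ to $\nabla^2$. Since $\dot q=\dot x-\dot Zg$,

$$\dot P_j=\mathbb E\big[(\nabla^2\dot q)_j\,(1,g)\big],\qquad\mathcal E:=\mathbb E\big[\dot q^\top\nabla^2\dot q\big]=\sum_j\big(\dot x_j\dot p_j-\dot z_j\cdot\dot b_j\big).$$

For $j\ne i$ we have $\dot u_j=-\dot p_j$. Lemma 1 therefore gives

$$\mathcal E+\frac\gamma{44}\sum_{j\ne i}\rho_j|\dot P_j|^2\le M.\tag{4}$$

*Decomposing order $i$.* Let $r=(A-Z)c_i$ and $y=Gr$. By (2), $y_j=b_j\cdot c_i$. Since $Ac_i=e_i$ and $z_j=\rho_jb_j$,

$$e_i=r+\sum_j\rho_jy_je_j.\tag{5}$$

Taking the inner product with $y$ gives

$$r^\top Gr+\sum_j\rho_jy_j^2=y_i\le\mu\sigma_i.\tag{6}$$

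Also $|\rho_jy_j|=|z_j\cdot c_i|\le\mu\le1/2$, so $|r|^2\le4n$.

*Bounding the contribution of $r$.* For a unit vector $\theta\in\mathbb R^{1+n}$, let $\zeta=\theta\cdot(1,g)$. By the Cauchy–Schwarz inequality,

$$\theta\cdot\sum_jr_j\dot P_j=\mathbb E\big[\zeta\,r^\top\nabla^2\dot q\big]\le\sqrt{\mathbb E[\zeta^2\,r^\top\nabla^2r]}\,\sqrt{\mathcal E}.$$

There is a standard normal variable $g_0$ with $\zeta^2\le1+g_0^2$. It satisfies $\mathbb E[(1+g_0^2)\mathbf 1\{g_0^2>20\ln n\}]\le4n^{-5}$. Split the expectation at this threshold and use $r^\top\nabla^2r\le4n^3$ on the tail. By (6) and $\sigma_i\ge1/n$,

$$\mathbb E[\zeta^2\,r^\top\nabla^2r]\le21\ln n\cdot r^\top Gr+16n^{-2}\le37\gamma\sigma_i.$$

Hence $|\sum_jr_j\dot P_j|\le\sqrt{37\gamma\sigma_iM}$.

*Combining the bounds.* By (5), $\dot P_i=\sum_jr_j\dot P_j+\sum_j\rho_jy_j\dot P_j$. The term $j=i$ of the last sum has norm at most $|\dot P_i|/2$. Applying Cauchy–Schwarz, (4) and (6) to its other terms gives

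$$\tfrac12|\dot P_i|\le\sqrt{37\gamma\sigma_iM}+\sqrt{\mu\sigma_i}\,\sqrt{44M/\gamma}=O\big(\sqrt{\gamma\sigma_iM}\big).$$

Therefore $|\dot P_i|\le O(\gamma)\sigma_i|\dot Y_i|$. Lemmas 1 and 2 give $|\dot Y_i|\le5\dot x_i+|\dot P_i|/\sigma_i$. Since $\gamma$ is small, it follows that $|\dot P_i|\le O(\gamma)\sigma_i\dot x_i$. The bounds $|\dot h_i|\le2|\dot b_i|$ and $\sigma_i\le eh_i$ complete the proof. ∎

**Lemma 4.** *For fixed $J$, the test equilibrium with payments (1) satisfies*

$$\sum_i\pi_i\ge L(x)-3D,\qquad W_v(x)\ge W_v(x')-5D\quad\text{for every }x'\in[0,1]^J.$$

*Proof.* Both $\langle Z,B\rangle=\sum_j\rho_j|b_j|^2$ and $\langle A-Z,B\rangle$ are nonnegative, the latter by (2). Their sum is

$$\mathbb E\big[Ag\cdot\nabla\tilde L(q)\big]\le\mathbb EL(Ag)=D-1,$$

so each is at most $D-1$.

From (3), $\rho_j|b_j|^2\ge w_jh_j-1/n$ and $x_j(1-x_j)\le2w_j$. Thus

$$\sum_jh_jx_j(1-x_j)\le2D.\tag{7}$$

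By Jensen's inequality and the convexity of $\tilde L$,

$$L(x)\le\mathbb E\tilde L(q)\le\tilde L(0)+\mathbb E\big[q\cdot\nabla\tilde L(q)\big]\le1+x\cdot p+\langle A-Z,B\rangle\le x\cdot p+D.\tag{8}$$

*Revenue.* Let trader $i\in J$ vary its report $t$. Integration by parts turns (1) into $\pi_i=\int_{-\infty}^{v_i}t\,\dot x_i(t)\,dt$. Wherever $\dot x_i(t)>0$, equation (3) says that

$$t=p_i(t)+h_i(t)\big(2x_i(t)-1+\eta\big).$$

The fill changes by at most one in total, so by Lemma 3 the function $\ln h_i(t)$ varies by $O(\gamma)$. Consequently $p_i(t)$ and $h_i(t)$ stay within $O(\gamma)h_i$ of their values $p_i$ and $h_i$ at $t=v_i$.

Since $\gamma=64\eta^2$ and $n$ is large, the margin $\eta h_i$ exceeds these errors. Hence $t\ge p_i+h_i(2x_i(t)-1)$, and integration gives

$$\pi_i\ge p_ix_i-h_ix_i(1-x_i).$$

Summing over $i$ and applying (7) and (8) proves the first claim.

*Gains.* Put $u_j=v_j-p_j$. For $j\in J$ we claim that

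$$u_j^+-x_ju_j\le2h_jx_j(1-x_j).$$

The left side is zero if $|\tau_j|=1$. Otherwise $u_j=h_j(\tau_j+\eta)$ lies between $-2h_j(1-x_j)$ and $2h_jx_j$, which gives the claim.

By (7) and (8), $W_v(x)\ge\sum_{j\in J}u_j^+-5D$. Since $p\in\mathcal P$, every $x'\in[0,1]^J$ satisfies $W_v(x')\le\sum_{j\in J}u_j^+$. ∎

### 4.3 Removing the Deficit

The remaining deficit can be shared through a fee per unit filled. The fee must adapt to the volume of trade, but an admitted trader must not be able to change it. Let $H_m=1+\frac12+\dots+\frac1m$, with $H_0=0$, and let $\beta=16D+\mathrm{hd}$.

> **Mechanism 1.** Given reports $v$:
>
> 1. Admit the set $J$ that maximizes $W_v(\mathbf 1_J)-\beta H_{|J|}$, breaking ties by a fixed order on sets. If $J$ is empty, do not trade.
> 2. Set $\varphi=\beta/(2|J|)$. Fill the orders according to the test equilibrium for $J$ and the values $v-\varphi\mathbf 1$.
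> 3. Charge the payments (1) of the resulting fill rule.

We need a form of the rounding argument of Lovász, Spencer and Vesztergombi [14], proved in Appendix A.2.

**Lemma 5.** *For all $v$ and $x\in[0,1]^J$, some $J'\subseteq J$ satisfies $W_v(\mathbf 1_{J'})\ge W_v(x)-\mathrm{hd}/2$.*

**Theorem 1.** *For every book of $n$ divisible orders with public payoffs in $[-1,1]$, Mechanism 1 is admissible and has loss $O((1+\lambda)\log^3n)$.*

*Proof.* *Incentives.* Raising $v_i$ adds the same amount to the objective of every set containing $i$ and leaves the other sets unchanged. The reports at which $i$ is admitted therefore form an upper ray, on which $J$ and $\varphi$ are constant. The fill is zero below this ray and nondecreasing on it by Lemma 2. So the mechanism is strategyproof and individually rational.

*No risk.* Traders outside $J$ pay nothing, so suppose that $J\ne\emptyset$. For $i\in J$, the admission step can only reduce the integral in (1), compared with holding $J$ and $\varphi$ fixed. Thus $i$ pays at least $\varphi x_i$ plus its payment in Lemma 4 at the values $v-\varphi\mathbf 1$. It follows that

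$$\sum_i\pi_i\ge L(x)-3D+\varphi|x|_1.$$

It remains to show that $\varphi|x|_1\ge3D$. Lemma 4 gives

$$W_v(x)-\varphi|x|_1\ge W_v(\mathbf 1_J)-\varphi|J|-5D.\tag{9}$$

By the choice of $J$, every $J'\subseteq J$ satisfies

$$W_v(\mathbf 1_J)-W_v(\mathbf 1_{J'})\ge\beta\big(H_{|J|}-H_{|J'|}\big)\ge2\varphi\big(|J|-|J'|\big).$$

Applying Lemma 5 to the values $v-2\varphi\mathbf 1$ therefore gives

$$W_v(x)-2\varphi|x|_1\le W_v(\mathbf 1_J)-2\varphi|J|+\mathrm{hd}/2.\tag{10}$$

Subtracting (10) from (9) yields $\varphi|x|_1\ge\beta/2-5D-\mathrm{hd}/2=3D$.

*Loss.* Lemma 5 and the choice of $J$ give $W_v(\mathbf 1_J)\ge\mathrm{OPT}(v)-\mathrm{hd}/2-\beta H_n$. By (9), the second step loses at most a further $\beta/2+5D$. The total is $O(\beta\log n)$, and $\mathrm{hd}=O(\lambda)$ by Fact 1. ∎

## 5 A Lower Bound on the Loss

Call a book *two-sided* if every order $i$ has a partner $i'\ne i$ with $f_{i'}=-f_i$. Some such condition is needed for a lower bound. For example, a book containing only buyers of one contract can be served efficiently at a posted price.

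We embed many bilateral trading problems in the book, with prices that cannot be inferred from one another.

**Theorem 2.** *On a two-sided book, every admissible mechanism has loss at least $V/432$.*

*Proof.* Assume that $V>0$. Let $I$ attain the maximum defining $V$, and put $m=|I|$. Since $\mathcal P_I$ has positive volume, the partners of the orders in $I$ are distinct and lie outside $I$. Taking zero-dimensional volume to be one, the maximality of $I$ gives

$$\mathrm{vol}(\mathcal P_{I\setminus i})\le\frac mV\,\mathrm{vol}(\mathcal P_I)\qquad(i\in I).\tag{11}$$

Let $\varepsilon=V/(36m)$. Translating $\mathcal P_I$ by $\pm3\varepsilon e_i$ uncovers volume at most $3\varepsilon\,\mathrm{vol}(\mathcal P_{I\setminus i})$. By (11), this translation changes the uniform distribution on $\mathcal P_I$ by at most $1/12$ in total variation.

Draw $p$ uniformly from $\mathcal P_I$. Independently, draw each $d_i$ uniformly from $\{\varepsilon,4\varepsilon\}$. Set

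$$v_i=p_i+d_i,\qquad v_{i'}=-p_i+d_i\qquad(i\in I),$$

and give every other order $j$ the value $\inf_Sf_j(S)$.

Filling all the pairs gains $2\sum_id_i$. Evaluating the liability at a point of $\mathcal P$ that projects to $p$ gives

$$W_v(x)\le\sum_{i\in I}d_i(x_i+x_{i'}).\tag{12}$$

Let $s_i=\mathbb E[2-x_i-x_{i'}\mid d_i=\varepsilon]$. The expected loss is then at least $\frac\varepsilon2\sum_is_i$.

Suppose that $d_i=4\varepsilon$. If trader $i$ lowers its report by $6\varepsilon$, it produces the profile with $d_i=\varepsilon$ and price vector $p-3\varepsilon e_i$. By strategyproofness and individual rationality, its truthful utility is at least $6\varepsilon$ times its fill at that profile. The same holds for $i'$, with price vector $p+3\varepsilon e_i$.

The expected total utility is therefore at least

$$\sum_{i\in I}\frac12\cdot6\varepsilon\Big(2-s_i-\frac2{12}\Big)=\frac{11}2\varepsilon m-3\varepsilon\sum_is_i.$$

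In a riskless mechanism, total utility is at most $W_v(x)$. By (12), its expectation is at most $5\varepsilon m$. Hence $\sum_is_i\ge m/6$, and the expected loss is at least $\varepsilon m/12=V/432$. ∎

Theorems 1 and 2, together with Fact 1, give the characterization.

**Corollary 1.** *For a book of $n$ divisible orders with public payoffs in $[-1,1]$, the least loss of an admissible mechanism is at most $(1+\mathrm{hd})\log^{O(1)}n$. If the book is two-sided, the least loss is also $\Omega(\mathrm{hd}/\log n)$.*

**Remarks.**

1. The lower bound does not need values outside the range of the payoffs. By (11), coordinate $i$ of the centroid of $\mathcal P_I$ is at least $V/(2m)$ from both of its extremes. Shrink $\mathcal P_I$ by half toward its centroid, and halve $\varepsilon$. All reports used in the proof then lie in that range, and the bound becomes $V/864$.

2. A logarithmic factor is needed in the upper bound. Buyers of $n$ mutually exclusive binary securities have $\mathrm{hd}\le2$ and $L(x)=\max_ix_i$. This is the excludable public good, for which a loss of $\Omega(\log n)$ is unavoidable [8].

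## 6 Combinatorial Financial Options

We assume that each of the $U$ assets settles in a known bounded range, rescaled so that $S\in[0,1]^U$. This departs from [22], where prices are unbounded. Without a bound, rescaling Theorem 2 shows that even one buyer and one seller can force an arbitrarily large additive loss.

Calls and puts can both be written as $(\omega\cdot S-K)^+$ with $K\in\mathbb R$. We bound order sizes by $|\omega|_1\le1$. Subtracting a constant from a payoff only shifts values and payments, so we may take all payoffs to lie in $[-1,1]$.

Let $\mathrm{Loss}(n,U)$ be the supremum, over such books with at most $n$ orders, of the least loss of an admissible mechanism.

**Theorem 3.** *For divisible orders on public options with $S\in[0,1]^U$ and $|\omega|_1\le1$:*

*(a) $\mathrm{Loss}(n,1)=O(\log^3n)$.*

*(b) $\mathrm{Loss}(n,U)\le\log^{O(1)}n$ for $U\le3$.*

*(c) For fixed $U\ge4$, with constants depending on $U$,*

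$$\Omega\big(n^{1/2-3/(2U)}\big)\le\mathrm{Loss}(n,U)\le n^{1/2-3/(2U)}\log^{O(1)}n.$$

*(d) $\mathrm{Loss}(n,U)=O(\sqrt{nU}\log^3n)$ for all $U$. If $n\ge4$ and $\log_2n\le U\le n/2$, then also $\mathrm{Loss}(n,U)=\Omega(\sqrt{nU}/\log^4n)$.*

We use the following approximation theorem, which completes earlier work of Bourgain and Lindenstrauss and of Matoušek.

**Fact 2 (Siegel [21, Theorem 1]).** *Let $\alpha=\frac12+\frac3{2U}$. For every probability measure $\xi$ on the unit sphere of $\mathbb R^{U+1}$ and every $k\ge1$, there is a probability measure $\xi'$ on at most $k$ points of the sphere such that*

$$\sup_{|\theta|=1}\Big|\int|\theta\cdot y|\,d\xi(y)-\int|\theta\cdot y|\,d\xi'(y)\Big|=O_U(k^{-\alpha}).$$

*Proof of the upper bounds in Theorem 3.*

*(a)* Each $f_i$ is 1-Lipschitz on $[0,1]$. Let $N_{ij}=\int_0^1f_i'f_j'$ and $A=\sqrt{1+\varepsilon}\,(N+\varepsilon I)^{-1/2}$. Then $|A^{-1}e_i|\le1$.

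For every $y\in\mathbb R^n$, Cauchy–Schwarz gives $(y\cdot(f(s)-f(t)))^2\le|s-t|\,y^\top Ny$. So the Gaussian process $s\mapsto Ag\cdot f(s)$ has increments of variance at most $(1+\varepsilon)|s-t|$. The Sudakov–Fernique comparison with Brownian motion gives $\lambda\le2\sqrt{2/\pi}$. Apply Theorem 1.

*(b) and (c)* We bound $V$, which is unaffected by the signs of the orders and by constants added to payoffs. We may therefore assume that all orders are buys and that $|K_i|\le1$.

Put $\theta_i=(\omega_i,-K_i)$ and $\hat S=(S,1)$. Every $p\in\mathcal P$ has the form

$$p_i=\tfrac12\,\theta_i\cdot\mathbb E\hat S+\tfrac12\,\mathbb E|\theta_i\cdot\hat S|$$

for some distribution of $S$. The last expectation is an integral against a measure on the sphere of total mass at most $\sqrt{U+1}$.

By Fact 2, all coordinates of $p$ are approximated within $O_U(k^{-\alpha})$ by an expression with $O_U(k)$ bounded parameters. Rounding these parameters to precision $k^{-3}$ adds error $O_U(k^{-2})$, and $\alpha\le2$. Thus $\mathcal P$ is covered by $(2k)^{O_U(k)}$ cubes of side $O_U(k^{-\alpha})$.

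For $|I|=m$, choose $k=\lceil m/\ln(2m)\rceil$. Then $\mathrm{vol}(\mathcal P_I)^{1/m}=O_U(k^{-\alpha})$, so

$$V=O_U\Big(\log^2n\cdot\max_{1\le m\le n}m^{1/2-3/(2U)}\Big).$$

Apply Fact 1 and Theorem 1.

*(d)* Take $A=I$. Since $t\mapsto t^+$ is 1-Lipschitz, the Sudakov–Fernique inequality gives

$$\lambda\le2\,\mathbb E\max_S\sum_ig_i\,\omega_i\cdot S\le2\,\mathbb E\Big|\sum_ig_i\omega_i\Big|_1\le2\sqrt{nU}.$$

Apply Theorem 1. ∎

The lower bounds use grids of calls whose kinks cannot cancel. They are proved in Appendix B.

## 7 Discussion

A riskless exchange can elicit truthful limit prices without having several traders in any one contract. For bounded payoffs and two-sided books, the least loss is determined, up to polylogarithmic factors and an additive polylogarithmic term, by how well subsets of the contracts can offset one another. For options, the worst-case loss changes from polylogarithmic to polynomial between three and four assets.

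Two questions stand out. *First*, when can these guarantees be attained in polynomial time? Mechanism 1 solves an integer program and an equilibrium problem defined by Gaussian integrals. Optimal clearing is coNP-hard for general combinatorial options even without incentives [22], but that result does not apply to a fixed number of assets.

*Second*, what is lost when traders can also misstate their contracts or submit several orders? Our lower bounds still apply, but our mechanism relies on each trader having a single private number.

We have also not determined the exact powers of $\log n$, or the rate when $U$ grows more slowly than $\log n$.

## A Deferred Proofs from Section 4

### A.1 Proof of Lemma 1

The response is Lipschitz because $h$ is smooth and bounded away from zero, and $\tau$ is locally constant when $|u|>2h$.

Put $\kappa=(1+\gamma)\sigma^{\gamma-1}$, so that $\nabla h=\kappa b$ and $\rho=w\kappa$. The Hessian is

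$$\nabla^2h=\kappa\Big(I-(1-\gamma)\frac{bb^\top}{\sigma^2}\Big),$$

which lies between $\gamma\kappa I$ and $\kappa I$. For large $n$ we also have

$$\kappa\sigma\le2,\qquad\rho h\le1,\qquad\dot h^2\le\kappa^2\sigma^2|\dot b|^2\le2\kappa h|\dot b|^2.$$

Consider a point where $u$, $b$ and $\tau$ are differentiable. There,

$$\dot z=w'(\tau)\,\dot\tau\,\nabla h+w\,\nabla^2h\,\dot b.$$

Since $|w'|\le1$ and $\dot\tau=2\dot x$, this gives the bound on $|\dot z|$.

If $|\tau|=1$, then $\dot\tau=0$ and $w=0$, so both sides of the first inequality vanish. Otherwise $u=h(\tau+\eta)$ nearby, and $\dot u=h\dot\tau+(\tau+\eta)\dot h$. Direct differentiation shows that

$$w'(\tau)+\frac{\tau+\eta}2=\frac{3\eta}4(1-\tau^2)\in[0,4\eta w].$$

Consequently,

$$Q:=\dot x\dot u+\dot z\cdot\dot b\ge\tfrac12h\dot\tau^2-4\eta w|\dot\tau\dot h|+\gamma\rho|\dot b|^2.$$

The cross term satisfies

$$4\eta w|\dot\tau\dot h|\le\tfrac14h\dot\tau^2+\frac{16\eta^2w^2\dot h^2}h\le\tfrac14h\dot\tau^2+16\eta^2\rho|\dot b|^2.$$

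Since $16\eta^2=\gamma/4$, we obtain $Q\ge\frac14h\dot\tau^2+\frac34\gamma\rho|\dot b|^2$.

Finally, $|\dot u|\le h|\dot\tau|+4|\dot b|$ and $\rho h\le1$ imply

$$\rho\big(\dot u^2+|\dot b|^2\big)\le2h\dot\tau^2+33\rho|\dot b|^2\le44\,Q/\gamma.\qquad∎$$

### A.2 Proof of Lemma 5

By continuity, it suffices to treat $x$ whose coordinates are multiples of $2^{-\ell}$ for some $\ell\ge1$. Let $I$ be the set of coordinates that are odd multiples, and choose $\chi\in\{\pm1\}^I$ with $\|\chi\|\le\mathrm{hd}$.

Both vectors $x\pm2^{-\ell}\chi$ lie in $[0,1]^J$, and their coordinates are multiples of $2^{-\ell+1}$. Since $L$ is sublinear, the average of their gains is at least $W_v(x)-2^{-\ell}\,\mathrm{hd}/2$.

Keep the better vector and repeat until it is integral. The losses sum to at most $\mathrm{hd}/2$. ∎

## B Deferred Proofs from Section 6

Both lower bounds in Theorem 3 use calls on $d+1$ assets $(s,S')\in[0,1]\times[0,1]^d$ of the form

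$$f_{a,j}=\frac1{2R}\big(Rs-a\cdot S'-j\big)^+,\qquad a\in\mathbb Z_{\ge0}^d,\quad j\in\mathbb Z_{\ge1},\quad|a|_1+j\le R-1.$$

Their weight vectors have $\ell_1$ norm at most one.

Take a position $q$ in these calls, and regard its payoff as a function of $y=Rs$ and $S'$. Its second difference in $y$ with step $1/4$ is

$$T(y,S')=\frac1{2R}\sum_{a,j}q_{a,j}\,\psi(y-a\cdot S'-j),\qquad\psi(t)=\big(\tfrac14-|t|\big)^+.$$

This function vanishes unless $y\in[\frac34,R-\frac34]$. In that interval the second difference uses only feasible states, so $|T|\le2\|q\|$ everywhere.

With $\mathrm i=\sqrt{-1}$, the Fourier transform of $T$ in $y$ is

$$\hat T(\theta,S')=\frac{\hat\psi(\theta)}{2R}\sum_ae^{\mathrm i\theta a\cdot S'}\sum_jq_{a,j}e^{\mathrm i\theta j},\qquad\hat\psi(\theta)=\frac{4\sin^2(\theta/8)}{\theta^2}.\tag{13}$$

For $\theta\in[2\pi,4\pi]$, the factor $\hat\psi(\theta)$ is bounded below by a positive constant. For each such $\theta$, the functions $e^{\mathrm i\theta a\cdot S'}$ are orthogonal on the box $[0,2\pi/\theta]^d\subseteq[0,1]^d$.

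### B.1 A Fixed Number of Assets

Let $d=U-1$, $k=\lfloor(n/2)^{1/U}\rfloor$ and $R=Uk+1$. Use all $a\in\{0,\dots,k-1\}^d$ and $j\in\{1,\dots,k\}$. This gives $m=k^U$ contracts.

Integrate $|\hat T|^2$ over the box above, and then over $\theta\in[2\pi,4\pi]$. Orthogonality in $a$, and then in $j$, shows that the integral is $\Omega_U(|q|^2/R^2)$. By Plancherel's theorem it is at most $2\pi R\cdot4\|q\|^2$. Therefore

$$\|q\|=\Omega_U\big(k^{-3/2}|q|\big)\qquad\text{for all }q\in\mathbb R^m.$$

The unit ball of $\|\cdot\|$ thus lies in a Euclidean ball of radius $O_U(k^{3/2})$. It follows that

$$V=\Theta(\nu)=\Omega_U\big(\sqrt m\,k^{-3/2}\big)=\Omega_U\big(n^{1/2-3/(2U)}\big).$$

Give each contract one buyer and one seller. The book has at most $n$ orders, and Theorem 2 proves the lower bound in (c). ∎

### B.2 Many Assets

Let $d=\lfloor\log_2(n/U)\rfloor$, so that $1\le d\le U-1$. Take $R=d+2$, $j=1$ and all $a\in\{0,1\}^d$.

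By (13), the mean of $|\hat T(2\pi,S')|^2$ over $[0,1]^d$ is $\Omega(|q|^2/R^2)$, with an absolute constant. Also $|\hat T|\le2R\|q\|$. Hence $\|q\|=\Omega(|q|/R^2)$, and every signing of these $2^d$ contracts has range $\Omega(2^{d/2}/R^2)$.

Repeat the construction on $t=\lfloor U/(d+1)\rfloor$ disjoint groups of assets. Payoff ranges add across groups, so

$$\mathrm{hd}=\Omega\big(t\,2^{d/2}/R^2\big)=\Omega\big(\sqrt{nU}/\log^3n\big).$$

With one buyer and one seller per contract, the book has $2t\,2^d\le n$ orders. Corollary 1 gives the lower bound in (d). ∎
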